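\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\setaf}{\textit{SETAF}}
\newcommand{\nlp}{\textit{NLP}}
\newcommand{\aaf}{\textit{AAF}}
\newcommand{\rfalp}{\textit{RFALP}}
\newcommand{\af}{\mathfrak{A}}
\newcommand{\ar}{\mathcal{A}}
\newcommand{\att}{\mathit{Att}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\Conc}{\mathtt{Conc}}
\newcommand{\half}{\tfrac12}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bD}{\mathbf{D}}

\declaretheorem[name=Theorem]{theo}
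\declaretheorem[name=Lemma,sibling=theo]{lem}
\declaretheorem[name=Proposition,sibling=theo]{prop}
\declaretheorem[name=Corollary,sibling=theo]{cor}
\declaretheorem[name=Definition,style=definition]{mdef}
\declaretheorem[name=Example,style=definition]{example}

\title{On the Size of Order-Preserving Translations from Logic Programming to Argumentation under $L$-stable Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal Logic Programs ($\nlp$s) can be translated into frameworks with sets of attacking arguments ($\setaf$s) so that five pairs of semantics correspond, among them the $L$-stable and the semi-stable semantics. The known translation can have exponential size, and we ask whether auxiliary arguments can avoid this. We consider all order-preserving translations, that is, those in which reading off the conclusions of arguments is an isomorphism from the complete labellings to the partial stable models, both ordered by information. For four of the five semantics, Dung's Abstract Argumentation Frameworks ($\aaf$s) of polynomial size suffice. We prove that once every semi-stable labelling is required to yield an $L$-stable model, some $\nlp$s of size $N$ need $\setaf$s of size $2^{N^{\Omega(1)}}$. In the same sense, some $\setaf$s of size $N$ need $\aaf$s of size $2^{N^{\Omega(1)}}$. These bounds use no complexity-theoretic hypothesis and assume neither modularity nor efficient computability. It follows that no order-preserving transformation respecting $L$-stable models removes positive loops in polynomial size, even with new atoms. The proof rests on a new lower bound for monotone circuits.
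\end{abstract}

\noindent\textbf{Keywords:} Abstract Argumentation, $\setaf$, Logic Programming Semantics, Succinctness

\section{Introduction}\label{s:intro}

Logic programs and argumentation frameworks describe non-monotonic reasoning by different means, the former with rules and the latter with attacks. They have been compared ever since \citet{dung} introduced Abstract Argumentation Frameworks ($\aaf$s). \citet{wu} matched the partial stable models of a Normal Logic Program ($\nlp$) with the complete labellings of an $\aaf$. This matching respects the information order, and it also pairs the well-founded, regular and stable models with the grounded, preferred and stable labellings.

The fifth pair proved harder. Both $L$-stable models \citep{eiter} and semi-stable labellings \citep{cam06} minimise what is left undecided, yet \citet{cam15} showed that they disagree under the standard translation. Agreement was later obtained in richer formalisms, such as attacking dialectical frameworks \citep{alc19} and claim-augmented frameworks \citep{drw}.

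\citet{acs} obtained it in frameworks with sets of attacking arguments, or $\setaf$s \citep{np}. Their translation, found independently by \citet{konig}, identifies partial stable models with complete labellings and preserves all five semantics. They also rewrite every $\nlp$ into a Redundancy-Free Atomic Logic Program ($\rfalp$), which is a $\setaf$ written with rules. They conclude that the formalisms are in essence the same, and suggest carrying techniques and algorithms from one to the other.

Such a transfer depends on the size of the translation, and unfolding positive bodies can enlarge a program exponentially \citep{bdfz}. The usual remedy is auxiliary symbols. Under stable semantics, new atoms allow positive bodies to be removed in polynomial size \citep{janhunen}. Likewise, collective attacks add expressiveness when the arguments are fixed \citep{dfw}, but under several semantics they can be simulated in $\aaf$s with other arguments \citep{fb,cam24}. In the study of \citet{cam24}, semi-stable semantics again appears as an exception.

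Two questions thus remain. Can the equivalence between $\nlp$s and $\setaf$s be had in polynomial size? And does it really depend on collective attacks, or would a cleverer translation into $\aaf$s do equally well?

In this paper, we answer both questions for translations that identify labellings with models and preserve the information order, as those of Wu et al.\ and of Alc\^antara et al.\ do. We call the resulting frameworks \emph{representations}. They may contain any auxiliary arguments and any number of arguments with the same conclusion. A representation is \emph{$L$-sound} if each semi-stable labelling yields an $L$-stable model. Our main results are the following:

\begin{itemize}
\item There are $\nlp$s of size $N$ whose $L$-sound representations by $\setaf$s all have size $2^{N^{\Omega(1)}}$ (Theorem~\ref{t:main}).
\item There are $\setaf$s of size $N$ for which every order-preserving simulation by an $\aaf$ that sends semi-stable labellings to semi-stable labellings has size $2^{N^{\Omega(1)}}$ (Corollary~\ref{c:collective}).
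\item Removing positive loops from an $\nlp$ of size $N$ can require size $2^{N^{\Omega(1)}}$, even with new atoms, if the ordered set of partial stable models and the $L$-stable models are to be kept (Corollary~\ref{c:loops}). This applies in particular to rewriting into $\rfalp$s.
\end{itemize}

Three elementary constructions put these bounds in context. If $L$-stable semantics is ignored, $\aaf$s of polynomial size represent all $\nlp$s. With all five semantics, $\setaf$s of linear size represent the programs without positive loops, and $\aaf$s of exponential size represent all programs. Hence the separations concern size alone, and they are caused by the fifth semantics alone.

Earlier negative results on translations in this area typically forbid auxiliary symbols \citep{dfw}, require modularity \citep{janhunen}, or exploit a presumed gap between complexity classes \citep{dw}. The closest in spirit is the theorem of \citet{lr}. It shows that positive loops cannot be compiled into propositional formulas of polynomial size, provided that no new atoms are used and $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Our bounds allow new symbols and need no unproved hypothesis.

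For this we prove a lower bound for monotone circuits. We use the approximation method \citep{razborov,ab} in its form based on robust sunflowers \citep{rossman,ckr}, and low-degree polynomials as in \citet{hr}. Sunflower lemmas under limited independence have recently been studied by \citet{sheshadri} and \citet{cfmsy}. The variables in our setting are not even pairwise independent, so we prove the lemma we need directly.

The paper is organised as follows. Section~\ref{s:prelim} recalls $\setaf$s and $\nlp$s. Section~\ref{s:rep} defines representations and gives the three constructions. Section~\ref{s:lock} presents the circuit lower bound, and Section~\ref{s:prog} builds the hard programs from it. Section~\ref{s:main} derives the separations, and Section~\ref{s:concl} discusses their scope. All proofs are given in Appendix~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

We identify $\out$ and \emph{false} with $0$, $\undec$ and \emph{undefined} with $\half$, and $\inn$ and \emph{true} with $1$. The values $0$ and $1$ are \emph{decided}. For two maps into $\{0,\half,1\}$ with the same domain, $\alpha\sqsubseteq\beta$ means that $\beta$ agrees with $\alpha$ wherever $\alpha$ is decided. This is the \emph{information order}. The operations $\min$, $\max$ and $x\mapsto 1-x$ are monotone with respect to it. We set $\max\emptyset=0$ and $\min\emptyset=1$.

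\subsection{\setaf}

\begin{mdef}[$\setaf$ \citep{np}]
A $\setaf$ is a pair $\af=(\ar,\att)$ with $\ar$ a finite set and $\att\subseteq(2^\ar\setminus\{\emptyset\})\times\ar$. We write $\att(g)=\{\B\mid(\B,g)\in\att\}$. If all attacking sets are singletons, $\af$ is an $\aaf$. The \emph{size} of $\af$ is $|\ar|+|\att|$.
\end{mdef}

\begin{mdef}[Semantics \citep{fb}]
A \emph{labelling} is a map $\lab:\ar\to\{0,\half,1\}$. It is \emph{complete} if $\lab=\Gamma(\lab)$, where
\[
\Gamma(\lab)(g)=1-\max_{\B\in\att(g)}\ \min_{b\in\B}\lab(b).
\]
A complete labelling is \emph{grounded} if it is $\sqsubseteq$-least and \emph{preferred} if it is $\sqsubseteq$-maximal among the complete labellings. It is \emph{stable} if its set $\undec(\lab)$ of undecided arguments is empty, and \emph{semi-stable} if this set is $\subseteq$-minimal among the complete labellings.
\end{mdef}

Deleting attacks that are not subset-minimal does not change $\Gamma$, so it is immaterial whether we allow them. We will often use the following standard fact.

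\begin{restatable}{lem}{joinlemma}\label{l:join}
Let $\lab_1,\dots,\lab_k$ be complete labellings such that no argument is $\inn$ in one and $\out$ in another. Let $\lab^{(0)}$ be the $\sqsubseteq$-least labelling above all of them, and let $\lab^{(j+1)}=\Gamma(\lab^{(j)})$. This sequence is $\sqsubseteq$-increasing, and $\lab^{(|\ar|)}$ is the least complete labelling above $\lab_1,\dots,\lab_k$.
\end{restatable}

\subsection{Logic Programs and Semantics}

An $\nlp$ $P$ is a finite set of rules $c\leftarrow a_1,\dots,a_k,\naf b_1,\dots,\naf b_l$. Its set of atoms is $\HB_P$, and its \emph{size} $\|P\|$ is the number of occurrences of atoms in it. It is \emph{tight} if it has no positive loop, that is, if the graph with an edge from $c$ to each $a_i$ for every such rule is acyclic. Programs without positive body atoms, and thus all $\rfalp$s, are tight.

An \emph{interpretation} is a map $\I:\HB_P\to\{0,\half,1\}$. For interpretations $\I$ and $\J$, let
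\[
\Psi_\I(\J)(c)=\max\ \min\{\J(a_1),\dots,\J(a_k),\,1-\I(b_1),\dots,1-\I(b_l)\},
\]
where the maximum ranges over the rules with head $c$. Let $\Omega_P(\I)$ be the numerically least fixed point of $\Psi_\I$. It is reached from the constant $0$ within $|\HB_P|$ iterations, because the true atoms and the non-false atoms grow independently of each other.

\begin{mdef}[Semantics \citep{prz,eiter}]
An interpretation $\I$ is a \emph{partial stable model} of $P$ if $\Omega_P(\I)=\I$. Among these, the \emph{well-founded} model is the $\sqsubseteq$-least and the \emph{regular} models are the $\sqsubseteq$-maximal ones. The \emph{stable} models are those without undefined atoms. The \emph{$L$-stable} models are those whose set of undefined atoms is $\subseteq$-minimal.
\end{mdef}

If $P$ is tight, induction along its acyclic graph shows that $\Psi_\I$ has only one fixed point. So, as in the two-valued case \citep{fages},
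\begin{equation}\label{e:tight}
\I\text{ is a partial stable model of a tight program}\quad\text{iff}\quad\Psi_\I(\I)=\I.
\end{equation}

\section{From $\nlp$ to Frameworks with Auxiliary Arguments}\label{s:rep}

\subsection{Representations}

We read an interpretation off a labelling in the manner of \citet{cam15}: an atom receives the best label among the arguments concluding it.

\begin{mdef}[Representation]\label{d:rep}
Let $P$ be an $\nlp$, $\af=(\ar,\att)$ a $\setaf$, and $\Conc$ a partial function from $\ar$ to $\HB_P$. For a labelling $\lab$, put
\[
\I_\lab(c)=\max\{\lab(g)\mid\Conc(g)=c\}.
\]
We say that $\af$, together with $\Conc$, is a \emph{representation} of $P$ if $\lab\mapsto\I_\lab$ is an isomorphism, with respect to $\sqsubseteq$, from the complete labellings of $\af$ onto the partial stable models of $P$. The representation is
\begin{itemize}
\item \emph{$L$-sound} if $\I_\lab$ is $L$-stable whenever $\lab$ is semi-stable;
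\item \emph{full} if the isomorphism maps the semi-stable labellings onto the $L$-stable models and the stable labellings onto the stable models.
\end{itemize}
\end{mdef}

Every representation pairs grounded with well-founded and preferred with regular. A familiar special case is that the atoms are themselves arguments, $\Conc$ is the identity on them, and $\I_\lab$ simply forgets the auxiliary arguments. All constructions in this section are of this kind.

In these terms, \citet{acs} prove that every $\nlp$ has a full representation by a $\setaf$ with one argument per derivable atom. The $\aaf$ of \citet{wu} and \citet{cam15} is a representation that need not be $L$-sound. The next example shows how an auxiliary argument does the damage.

\begin{example}\label{ex:small}
Consider the program
\[
\begin{array}{lll}
a\leftarrow\naf b \qquad& w\leftarrow\naf w \qquad& c\leftarrow a,w\\
b\leftarrow\naf a & z\leftarrow b,\naf z \qquad& c\leftarrow a.
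\end{array}
\]
It has two regular models. In $M_1$, the atom $a$ is true and only $w$ is undefined. In $M_2$, the atom $a$ is false and both $w$ and $z$ are undefined. Only $M_1$ is $L$-stable. Now suppose that a representation has an argument for the body $a,w$, whose label is the minimum of the values of $a$ and $w$. This argument is $\undec$ for $M_1$ and $\out$ for $M_2$. The labelling of $M_2$ is then semi-stable, and the representation is not $L$-sound.
\end{example}

\subsection{Upper Bounds}

If the $L$-stable semantics is ignored, the folklore technique of unrolling a fixed point gives small $\aaf$s.

\begin{restatable}{prop}{fourprop}\label{p:four}
Every $\nlp$ $P$ has a representation by an $\aaf$ of size $O(|\HB_P|\cdot\|P\|)$ in which the stable labellings correspond to the stable models.
\end{restatable}

Collective attacks make arguments for rule bodies unnecessary. In the absence of positive loops, this suffices for all five semantics.

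\begin{restatable}{prop}{tightprop}\label{p:tight}
Every tight $\nlp$ $P$ has a full representation by a $\setaf$ of size at most $3|\HB_P|+|P|+1$.
\end{restatable}

If size is of no concern, collective attacks are not needed at all.

\begin{restatable}{prop}{expprop}\label{p:exp}
Every $\nlp$ $P$ has a full representation by an $\aaf$ of size $2^{O(|\HB_P|)}$.
\end{restatable}

This does not contradict \citet{cam15}, whose negative result concerns one fixed translation.

\section{On the Hardness of Recognising Dead Ends}\label{s:lock}

Example~\ref{ex:small} is easily repaired, because $w$ is visibly never true. More generally, a framework can hope to decide an offending argument once it has detected that certain atoms will stay undefined in every larger model. By Lemma~\ref{l:join}, such detection is a monotone computation. We now describe a constraint system in which it is infeasible.

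Let $t$ be a large power of two, and put
\[
n=t^{13},\qquad d=t^4,\qquad m=t^3.
\]
Let $\F$ be the field with $n$ elements and $G$ the group $\mathbb Z_2^{\log_2m}$. Fix a surjective additive homomorphism $\pi:\F\to G$.

\begin{mdef}[Lock]\label{d:lock}
The \emph{lock} with parameter $t$ has one \emph{register} for each $i\in\F$. A \emph{value} of register $i$ is a pair $(p_i,\xi_i)$, where $p_i$ is a polynomial over $\F$ of degree less than $d$ and $\xi_i:\F\setminus\{i\}\to G$. We write $w_i(j)=\pi(p_i(j))$.

A \emph{configuration} assigns values to some of the registers so that
\[
\xi_i(j)\neq w_j(i)\qquad\text{for all distinct assigned registers }i,j.
\]
We regard it as a set of register--value pairs. It is \emph{total} if all registers are assigned. It is a \emph{dead end} if it is $\subseteq$-maximal but not total.
\end{mdef}

Each assigned register thus vetoes one symbol of every other register. A few vetoes leave many polynomials available, but a large number of them can exclude all.

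A \emph{monotone circuit} over the lock has binary AND and OR gates. Its input gates are constants and tests of the form ``register $i$ is assigned, and its value lies in $E$'', where $E$ is an arbitrary set of values.

\begin{restatable}{theo}{locktheo}\label{t:lock}
For every sufficiently large power of two $t$, there are a random total configuration $\bT$ and a random dead end $\bD$ such that every monotone circuit $\Phi$ with at most $2^t$ gates satisfies
\[
\Pr[\Phi(\bT)=0]\ \le\ 2\Pr[\Phi(\bD)=0]+2^{-t^2/2}.
\]
\end{restatable}

In particular, a small monotone circuit that accepts all dead ends accepts $\bT$ almost always. The dead end $\bD$ assigns only a small fraction of the registers, and on any few of these it looks like $\bT$.

\section{From Locks to Logic Programs}\label{s:prog}

\subsection{Program Construction}

Let $r$ be a large power of two, $t=r^2$ and $q\in\{1,2r\}$. Write $[k]=\{1,\dots,k\}$. We use the set of variables $V=[6r]\times[q]\times[q]\times[2]$ and the function
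\[
f(x)=\max_{i\in[6r]}\ \min_{j\in[q]}\ \max_{l\in[q]}\ \min\{x(i,j,l,1),\,x(i,j,l,2)\},
\]
which is defined for all $x:V\to\{0,\half,1\}$. Our programs evaluate $f$, and each variable is guarded by a lock of its own.

To describe a lock by rules, divide register $i$ into \emph{slots}: one for each coefficient of $p_i$, one for each $\xi_i(j)$, and one for each $w_i(j)$ with $j\ne i$. A \emph{token} is a slot together with a possible content. Two tokens \emph{clash} if they give different contents to one slot, or the same content to the slots $\xi_i(j)$ and $w_j(i)$.

For each register $i$, fix a constant-free monotone Boolean circuit of size polynomial in $t$, with tokens as inputs, that behaves as follows. On a clash-free set of tokens, it tests whether every slot of $i$ is filled and the slots $w_i(j)$ agree with the coefficients. Such a circuit is easily obtained. When the slots are filled, each bit of a slot and its negation are disjunctions of tokens. So we take any Boolean circuit for the agreement test, push its negations to the inputs, and conjoin it with the test that all slots are filled.

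\begin{mdef}[The programs $P_r$ and $Q_r$]\label{d:prog}
For each $y\in V$, take the following rules, with a fresh copy of all lock atoms.
\begin{enumerate}
\item \emph{Lock.} There is an atom for each AND and OR gate of the circuits above, and $o_i$ denotes the output gate for register $i$. An AND gate $g$ with inputs $g_1,g_2$ has the rule $g\leftarrow g_1,g_2$. An OR gate has the rules $g\leftarrow g_1$ and $g\leftarrow g_2$. In these rules, an input token $e$ is written as the literal $\naf e^*$. For each token $e$ of register $i$, clashing with $e_1,\dots,e_k$, add
\[
e^*\leftarrow\naf e,\naf e^*\qquad\qquad e\leftarrow o_i,\naf e^*,\naf e_1,\dots,\naf e_k.
\]
\item \emph{Choices.} With $O$ denoting the list of all $o_i$ of this copy, add
\[
u_y\leftarrow O,\naf\bar u_y\qquad\bar u_y\leftarrow O,\naf u_y\qquad v_y\leftarrow\naf\bar v_y\qquad\bar v_y\leftarrow\naf v_y.
\]
\item \emph{Comparison.} Add $\mu_y\leftarrow v_y,\naf\mu_y$ and
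\[
\begin{array}{ll}
\mu^0_y\leftarrow u_y,\bar v_y,\naf\mu^0_y\qquad&\mu^1_y\leftarrow u_y,v_y,\naf\mu^1_y\\[2pt]
\mu^0_y\leftarrow\bar u_y,v_y,\naf\mu^0_y&\mu^1_y\leftarrow\bar u_y,\bar v_y,\naf\mu^1_y.
\end{array}
\]
\end{enumerate}
The program $P_r$ consists of these rules for $q=2r$ and, for all $i,j,l$, the \emph{core} rules
\[
h_{ij}\leftarrow u_{ijl1},u_{ijl2}\qquad h_{ij}\leftarrow c\qquad c\leftarrow h_{i1},\dots,h_{iq}\qquad\bar c\leftarrow\naf c.
\]
The program $Q_r$ consists of these rules for $q=1$ and, for all $i$, the core rules
\[
c\leftarrow u_{i111},u_{i112}\qquad\bar c\leftarrow\naf c.
\]
The heads of core rules are the \emph{core atoms}. The atoms $e^*$, $\mu_y$, $\mu_y^0$ and $\mu_y^1$ are the \emph{markers}.
\end{mdef}

Both programs can be constructed in time polynomial in $r$. The program $Q_r$ is tight, and every positive loop of $P_r$ passes through $c$.

A \emph{state} is a triple $(C,u,v)$ in which $C=(C_y)_{y\in V}$ is a family of configurations, $u,v:V\to\{0,\half,1\}$, and $u(y)=\half$ unless $C_y$ is total. States are ordered componentwise, by $\subseteq$ and $\sqsubseteq$.

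\begin{restatable}{lem}{statelemma}\label{l:states}
For both $P_r$ and $Q_r$, the partial stable models are order-isomorphic to the states. In the model of $(C,u,v)$:
\begin{enumerate}[label=(\roman*)]
\item the atoms of the lock of $y$ depend only on $C_y$, and $e^*$ is false iff $e$ is a token of $C_y$;
\item $u_y,\bar u_y,v_y,\bar v_y$ have the values $u(y),1-u(y),v(y),1-v(y)$;
\item no marker is true, $\mu_y$ is false iff $v(y)=0$, and $\mu_y^b$ is false iff $u(y)$ and $v(y)$ are decided and their sum modulo $2$ is $b$;
\item $\bar c$ has the value $1-f(u)$, and all core atoms are decided if $f(u)=1$.
\end{enumerate}
\end{restatable}

\subsection{Consequences of $L$-soundness}

Fix an $L$-sound representation of $P_r$ or $Q_r$, and let $\lab(C,u,v)$ be the complete labelling that corresponds to a state. We write $0$ and $\half$ also for the constant maps on $V$. The markers are designed so that certain models can be improved upon by only one $L$-stable model. The representation has to reproduce that comparison on all its arguments, including the auxiliary ones.

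\begin{restatable}{lem}{domlemma}\label{l:dom}
Let $S\subseteq V$, and let $C_y$ be total for $y\in S$ and a dead end for $y\notin S$. Let $\alpha$ and $\beta$ be decided exactly on $S$, with $f(\beta)=1$. Then every argument decided in $\lab(C,\alpha,\half)$ is decided in $\lab(C,\beta,0)$.
\end{restatable}

On its own this is harmless, since the variables outside $S$ can no longer be decided. However, Theorem~\ref{t:lock} forces a small representation to behave in the same way when they still can.

Given total configurations $T=(T_y)_{y\in V}$, put
\[
\lab_\alpha=\lab(T^\alpha,\alpha,\half)\qquad\text{and}\qquad\lab^\beta=\lab(T,\beta,0),
\]
where $T^\alpha_y=T_y$ if $\alpha(y)$ is decided and $T^\alpha_y=\emptyset$ otherwise.

\begin{restatable}{lem}{transferlemma}\label{l:transfer}
If $r$ is sufficiently large and the representation has size less than $2^r$, then $T$ can be chosen with the following property. Whenever $f(\beta)=1$ and $\beta$ is decided wherever $\alpha$ is, every argument decided in $\lab_\alpha$ is decided in $\lab^\beta$.
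\end{restatable}

Note that $\alpha$ and $\beta$ need not agree. An argument decided by one assignment to a set of variables is decided by every assignment to a superset that makes $f$ true.

\section{On the Succinctness of $\nlp$s, $\setaf$s and $\aaf$s}\label{s:main}

Lemma~\ref{l:transfer} implies that, in a typical derivation of $\bar c$, each argument depends on few variables over the region where $f$ is true. Somewhere in the derivation, the attacks on a single argument must then do essentially all the work of evaluating $f$. These attacks amount to one level of gates in an $\aaf$ and two levels in a $\setaf$. This is too little for $Q_r$ and $P_r$, respectively. The last step is a counting argument in the top-down style of \citet{hjp}.

\begin{restatable}{theo}{maintheo}\label{t:main}
For every sufficiently large power of two $r$:
\begin{enumerate}[label=(\roman*)]
\item every $L$-sound representation of $P_r$ by a $\setaf$ has size at least $2^r$;
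\item every $L$-sound representation of the tight program $Q_r$ by an $\aaf$ has size at least $2^r$.
\end{enumerate}
\end{restatable}

Since $P_r$ and $Q_r$ have size polynomial in $r$, we obtain Table~\ref{tab:summary}.

\begin{table}[ht]
\centering
\caption{Worst-case size of a smallest representation of a program of size $N$}\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Program & Framework & Without $L$-stable semantics & With all five semantics\\
\hline
tight & $\setaf$ & $O(N)$ & $O(N)$\\
tight & $\aaf$ & $O(N^2)$ & between $2^{N^{\Omega(1)}}$ and $2^{O(N)}$\\
arbitrary & $\setaf$ or $\aaf$ & $O(N^2)$ & between $2^{N^{\Omega(1)}}$ and $2^{O(N)}$\\
\hline
\end{tabular}
\end{table}

Together with Proposition~\ref{p:tight}, the theorem has one consequence within argumentation and one within logic programming. The first is that collective attacks cannot be eliminated in polynomial size if the order and the semi-stable labellings are to be kept.

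\begin{restatable}{cor}{collectivecor}\label{c:collective}
For every sufficiently large power of two $r$, there is a $\setaf$ $\mathfrak S_r$ of size polynomial in $r$ with the following property. Let $\af$ be an $\aaf$ containing the arguments of $\mathfrak S_r$. Suppose that restriction to these arguments is a $\sqsubseteq$-isomorphism between the complete labellings of $\af$ and those of $\mathfrak S_r$, and that it sends semi-stable labellings to semi-stable labellings. Then $\af$ has size at least $2^r$.
\end{restatable}

The second is that, under the analogous requirements, no choice of program transformations or of new atoms makes the rewriting into $\rfalp$s polynomial.

\begin{restatable}{cor}{loopscor}\label{c:loops}
Let $r$ be a sufficiently large power of two, and let $P'$ be a tight $\nlp$ with $\HB_{P_r}\subseteq\HB_{P'}$. Suppose that restriction to $\HB_{P_r}$ is a $\sqsubseteq$-isomorphism between the partial stable models of $P'$ and those of $P_r$, and that it sends $L$-stable models to $L$-stable models. Then $\|P'\|\ge(2^r-1)/4$.
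\end{restatable}

\section{Conclusion and Future Works}\label{s:concl}

We have studied the cost of representing a logic program by an argumentation framework with the same ordered set of models. Under the partial stable, well-founded, regular and stable semantics, $\aaf$s of polynomial size are enough. Adding the $L$-stable semantics opens two gaps of size $2^{N^{\Omega(1)}}$. Collective attacks separate $\setaf$s from $\aaf$s, and positive loops separate $\nlp$s from $\setaf$s. The first gap justifies the move to $\setaf$s made by \citet{acs}. The second shows that their equivalence has no order-preserving variant of polynomial size.

The order isomorphism is used in an essential way. Our bounds say nothing about encodings in which several labellings describe one model, in which the order is not preserved, or which only reduce one reasoning task to another. We do not know whether a superpolynomial bound holds when the isomorphism is weakened to a bijection respecting the five semantics.

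We have not tried to optimise the exponent hidden in $2^{N^{\Omega(1)}}$, which is small. It would be interesting to close the gap to $2^{O(N)}$, and to find classes of programs beyond the tight ones that have small full representations. A further question is where attacking dialectical frameworks lie in this hierarchy when their acceptance conditions are given as formulas.

\appendix
\section{Proofs of Theorems}\label{s:proofs}

\subsection{Theorems and Proofs from Sections \ref{s:prelim} and \ref{s:rep}}

\joinlemma*
\begin{proof}
The operator $\Gamma$ is $\sqsubseteq$-monotone. Thus $\lab_i=\Gamma(\lab_i)\sqsubseteq\Gamma(\lab^{(0)})$ for all $i$, so $\lab^{(0)}\sqsubseteq\lab^{(1)}$ and the sequence increases. Each strict step decides a new argument, so $\lab^{(|\ar|)}$ is a fixed point. By induction, a fixed point above all $\lab_i$ is above all $\lab^{(j)}$.
\end{proof}

\fourprop*
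\begin{proof}
In a complete labelling of an $\aaf$, the label of an argument is $1$ minus the largest label of its attackers. Hence any acyclic circuit built from $0$, $1$, $\min$, $\max$ and $x\mapsto1-x$ can be simulated by auxiliary arguments with linear overhead.

Take the atoms as arguments, and call their labels $\I$. Simulate $|\HB_P|$ iterations of $\Psi_\I$ from the constant $0$. Let the only attacker of an atom $c$ be an argument computing $1-\Omega_P(\I)(c)$. The auxiliary labels are $\sqsubseteq$-monotone functions of $\I$, and they are all decided when $\I$ is two-valued. The conditions on the atoms say exactly that $\I=\Omega_P(\I)$.
\end{proof}

\tightprop*
\begin{proof}
Take an unattacked argument $\top$ and, for each atom $c$, arguments $c$ and $c'$, where $\{c'\}$ attacks $c$. For each rule $c\leftarrow a_1,\dots,a_k,\naf b_1,\dots,\naf b_l$, let $\{\top,a_1,\dots,a_k,b_1',\dots,b_l'\}$ attack $c'$. A labelling with restriction $\I$ to the atoms is complete iff $\top$ is $\inn$, each $c'$ has label $1-\I(c)$, and $\Psi_\I(\I)=\I$. By \eqref{e:tight}, this is a representation. It is full because the undecided arguments are exactly the $c$ and $c'$ with $\I(c)=\half$.
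\end{proof}

\expprop*
\begin{proof}
Call two partial stable models \emph{compatible} if some partial stable model lies above both. By Proposition~\ref{p:four} and Lemma~\ref{l:join}, there is a least model, and any pairwise compatible models have a least upper bound, written with $\sqcup$. Take the following arguments, for all models $M$, all compatible pairs $M_1,M_2$ and all atoms $a$:
\begin{itemize}
\item $x_M$, attacked by $z_M$ and by each $x_{M'}$ with $M'$ incompatible with $M$;
\item $\bar x_M$, attacked by $x_M$, and $y_{M_1,M_2}$, attacked by $\bar x_{M_1}$ and by $\bar x_{M_2}$;
\item $z_M$, attacked by itself, by each $x_{M'}$ with $M'$ above or incompatible with $M$, and by each $y_{M_1,M_2}$ with $M_1\sqcup M_2=M$ (for the least model, $z_M$ is omitted);
\item $a'$, attacked by itself and by each $x_M$ with $M(a)\ne\half$;
\item $a$, attacked by $a'$ and by each $x_M$ with $M(a)=0$.
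\end{itemize}
There are at most $3^{|\HB_P|}$ models, which gives the size bound.

Given a complete labelling, let $X$ be the set of all $M$ for which $x_M$ is $\inn$. This set contains the least model, is pairwise compatible, and is closed downwards. It is also closed under $\sqcup$, since a model incompatible with $M_1\sqcup M_2$ is incompatible with $M_1$ or with $M_2$. So $X=\{M\mid M\sqsubseteq M^*\}$ for some model $M^*$. As $z_M$ is never $\inn$, the argument $x_M$ is $\out$ iff $M$ is incompatible with $M^*$. The labels of the $x_M$ determine all others, and $a$ receives $M^*(a)$.

Conversely, every $M^*$ defines a complete labelling in this way. Indeed, if $M$ is compatible with $M^*$ but not below it, then $z_M$ is $\undec$ and no attacker of $x_M$ is $\inn$; the other cases are immediate. This labelling is monotone in $M^*$, so we have a representation.

If $M^*$ is maximal, every model is below it or incompatible with it. The undecided arguments are then exactly the $a$ and $a'$ with $M^*(a)=\half$. On both sides, an element with a minimal undecided set is $\sqsubseteq$-maximal, and minimality need only be tested against $\sqsubseteq$-maximal elements. Hence the representation is full.
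\end{proof}

\subsection{Theorems and Proofs from Section \ref{s:lock}}

Throughout, $t$ is sufficiently large, and $o(1)$ denotes a quantity bounded by a function of $t$ alone that tends to $0$. Let $z=n^dm^{n-1}$ be the number of values of a register. Put $\delta=t^{-5}$ and $\theta=m/(m-1)$, and note that $\theta^{64t^2}=1+o(1)$.

\paragraph{The two distributions.}
To draw $\bT$, choose independently uniform polynomials $p_j$ and uniform elements $\eta_{ij}\in G\setminus\{0\}$ for $i\ne j$. Set $\xi_i(j)=w_j(i)+\eta_{ij}$. For each $j$, any $d$ of the symbols $w_j(i)$ are independent and uniform.

To draw an auxiliary configuration $\bD_0$, put each register into a set $A$ independently with probability $\delta$, and choose $p_j$ uniformly for $j\in A$. For $i\in A$ and $j\ne i$, choose $\xi_i(j)$ independently and uniformly from $G\setminus\{w_j(i)\}$ if $j\in A$, and from $G$ otherwise. The registers outside $A$ stay unassigned.

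Every configuration $\tau$ of size $\ell\le d$ satisfies
\begin{equation}\label{e:local}
\Pr[\tau\subseteq\bT]=z^{-\ell}\theta^{\ell(\ell-1)},\qquad\Pr[\tau\subseteq\bD_0]=\delta^\ell z^{-\ell}\theta^{\ell(\ell-1)}.
\end{equation}
To see this, note that each of the $\ell$ polynomials contributes a factor $n^{-d}$. A symbol $\xi_i(j)$ contributes $1/(m-1)$ if $\tau$ assigns $j$, and $1/m$ otherwise.

Fix a register $j$ and a polynomial $p$. The probability that $j\notin A$ and no $i\in A$ has $\xi_i(j)=\pi(p(i))$ is at most $(1-\delta/m)^{n-1}$. So $\bD_0$ fails to be a dead end with probability at most
\[
\delta^n+n^{d+1}\exp\bigl(-(n-1)/t^8\bigr)=o(1).
\]
We let $\bD$ be $\bD_0$ conditioned on being a dead end.

\medskip
The registers of $\bT$ are dependent. The following substitute for independence adapts the inequality of \citet{finner} to our setting.

\begin{lem}\label{l:product}
Let $\sigma$ be a configuration of size at most $2t$, and partition the registers it does not assign into classes $K_a$, $a\in[t^2]$. For each $a$, let $Z_a$ be a sum of real functions of $\bT$, each depending only on the values of at most $4t$ registers of $K_a$. Then, conditionally on $\sigma\subseteq\bT$,
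\[
\E\Bigl[\prod_aZ_a\Bigr]\le\prod_a\E[Z_a^2]^{1/2}.
\]
\end{lem}

\begin{proof}
Let $K$ be the set of registers assigned by $\sigma$. The conditioning fixes $p_j$ for $j\in K$. Apart from this, it constrains only the $p_j(i)$ and $\eta_{ij}$ with $i\in K$, separately for each $j$. Let $\omega_a$ consist of all $p_i$ and $\eta_{ij}$ with $i\in K_a$. Then the $\omega_a$ are independent, and so are the polynomials $p_j$. For $j\notin K$, any $d-2t$ of the symbols $w_j(i)$ with $i\notin K$ remain independent and uniform.

For $a\ne b$, let $W_{ab}$ be the matrix $(w_j(i))$ with rows $i\in K_a$ and columns $j\in K_b$. It is a function of $\omega_b$. Let $\chi_{ab}$ range over the characters of the group $G^{K_a\times K_b}$ that involve at most $4t$ rows. These characters take values $\pm1$.

For fixed $b$, the random variables $\prod_{a\ne b}\chi_{ab}(W_{ab})$ are orthonormal. Indeed, the product of two different ones is a non-trivial character involving at most $8t\cdot t^2\le d-2t$ rows, and so has mean zero.

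The value of a register $i\in K_a$ is determined by $\omega_a$ and row $i$ of the matrices $W_{ab}$. Fourier expansion therefore gives
\[
Z_a=\sum_{(\chi_{ab})_{b\ne a}}\widehat Z_a\bigl((\chi_{ab})_b;\omega_a\bigr)\prod_{b\ne a}\chi_{ab}(W_{ab}).
\]
By independence and orthonormality, $\E[Z_a^2]=\sum_{(\chi_{ab})_b}\E\bigl[\widehat Z_a((\chi_{ab})_b;\omega_a)^2\bigr]$. Define real arrays
\[
H_a\bigl((\chi_{ab})_b,(\chi_{ba})_b\bigr)=\E\Bigl[\widehat Z_a\bigl((\chi_{ab})_b;\omega_a\bigr)\prod_{b\ne a}\chi_{ba}(W_{ba})\Bigr].
\]
By Bessel's inequality, the Euclidean norm of $H_a$ is at most $\E[Z_a^2]^{1/2}$.

The expression inside the last expectation depends only on $\omega_a$. Hence $\E[\prod_aZ_a]=\sum\prod_aH_a$, where the sum ranges over all indices $\chi_{ab}$. Each index occurs in exactly two arrays. Merge two arrays by multiplying them and summing over their common indices. By Cauchy--Schwarz, the norm of the result is at most the product of their norms. Each remaining index still occurs in exactly two arrays, so we can repeat this until a single number is left. This gives the claim.
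\end{proof}

The next lemma is our version of the robust sunflower lemma. The choice of $\sigma$ in its proof is the usual passage to a spread family; see \citet{alwz}.

\begin{lem}\label{l:sunflower}
Let $1\le\ell\le2t$, and let $\mathcal F$ be a family of at least $(t^4z)^\ell$ configurations of size $\ell$. Then some proper subset $\sigma$ of a member of $\mathcal F$ satisfies
\[
\Pr[\,\bT\text{ contains no member of }\mathcal F\mid\sigma\subseteq\bT\,]\le2^{-t^2}.
\]
\end{lem}

\begin{proof}
Choose $\sigma$ of largest size such that $h=\ell-|\sigma|\ge1$ and the number $N$ of members containing $\sigma$ is at least $(t^4z)^h$. The empty set qualifies, so $\sigma$ exists. Call the sets $\tau\setminus\sigma$ with $\sigma\subseteq\tau\in\mathcal F$ \emph{petals}. A non-empty set $J$ with $|J|\le h$ lies in at most $(t^4z)^{h-|J|}$ petals. This follows from the choice of $\sigma$ if $|J|<h$, and is trivial if $|J|=h$. So every set $J$ lies in at most $N(t^4z)^{-|J|}$ petals.

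Condition on $\sigma\subseteq\bT$. Colour the remaining registers independently and uniformly with $t^2$ colours. Put $\lambda=1/(t^2z)$ and $\nu=N\lambda^h$. Let $X_a$ be $1/\nu$ times the number of petals that are contained in $\bT$ and whose registers all have colour $a$.

By \eqref{e:local}, each petal is counted with probability at least $\lambda^h$. Hence $\E X_a\ge1$, and $\E X_a^3\ge1$ by Jensen's inequality. Also by \eqref{e:local}, up to four petals with union $U$ are all counted with probability at most $\theta^{64t^2}\lambda^{|U|}$; the probability is $0$ if $\sigma\cup U$ is not a configuration. For any set $U$,
\[
\sum_{\text{petals }\rho}\lambda^{|\rho\setminus U|}\ \le\ \sum_{J\subseteq U}N(t^4z)^{-|J|}\lambda^{h-|J|}\ =\ \nu\,(1+t^{-2})^{|U|}.
\]
Summing over one petal at a time, we obtain for $k\le4$
\[
\E X_a^k\le\theta^{64t^2}(1+t^{-2})^{6h}=1+o(1).
\]
Consequently,
\[
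\E(1-X_a)^4=1-4\E X_a+6\E X_a^2-4\E X_a^3+\E X_a^4\le\tfrac14.
\]

Fix a colouring for which the average over $a$ of $\E(1-X_a)^4$, with the expectation now over $\bT$ alone, is at most $1/4$. By the inequality of arithmetic and geometric means, the product of these $t^2$ numbers is at most $4^{-t^2}$.

The functions $Z_a=(1-X_a)^2$ satisfy the hypothesis of Lemma~\ref{l:product}, since $2h\le4t$. Thus $\E[\prod_aZ_a]\le2^{-t^2}$. This product is non-negative, and it equals $1$ whenever $\bT$ contains no member of $\mathcal F$.
\end{proof}

\locktheo*
\begin{proof}
We may assume that $\Pr[\Phi(\bD)=0]\le1/2$. Then $\Pr[\Phi(\bD_0)=1]\ge1/3$.

A family of configurations \emph{accepts} a configuration $C$ if some member is a subset of $C$. The family is \emph{thin} if, for each $\ell\ge1$, it has fewer than $(t^4z)^\ell$ members of size $\ell$. By \eqref{e:local}, for a thin family and $1\le\ell\le2t$,
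\begin{equation}\label{e:thin}
\Pr[\,\bD_0\text{ contains a member of size }\ell\,]\le2t^{-\ell}.
\end{equation}

We assign to every gate a thin family whose members have size at most $t$. Input gates are described exactly by such families. For an OR gate, start with the union of the two incoming families. For an AND gate, start with all configurations that are the union of one member of each. The resulting family accepts exactly the disjunction, respectively conjunction, of what the incoming families accept, and its members have size at most $2t$. We modify it in two steps.

\emph{Step 1.} While the family is not thin, apply Lemma~\ref{l:sunflower} to its members of an offending size, and replace all members containing $\sigma$ by $\sigma$. The sum of the sizes of the members decreases, so the process ends. The set of accepted configurations only grows. One replacement makes $\bT$ newly accepted with probability at most $2^{-t^2}\Pr[\sigma\subseteq\bT]$, and a repeated $\sigma$ adds nothing. So this step makes $\bT$ newly accepted with probability at most
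\[
2^{-t^2}\sum_{|\sigma|\le2t}\Pr[\sigma\subseteq\bT]\le2^{-t^2}(n+1)^{2t}.
\]

\emph{Step 2.} Delete the members of size greater than $t$. The set of accepted configurations only shrinks. By \eqref{e:thin}, this step loses $\bD_0$ with probability at most $t^{-t}$.

Let $\mathcal F$ be the family at the output gate. By induction over the circuit, if $\Phi(\bD_0)=1$ and $\bD_0$ is lost at no gate, then $\mathcal F$ accepts $\bD_0$. If $\emptyset\notin\mathcal F$, then \eqref{e:thin} would give
\[
\Pr[\Phi(\bD_0)=1]\le2^tt^{-t}+\frac2{t-1}<\frac13.
\]
Hence $\emptyset\in\mathcal F$, and $\mathcal F$ accepts every configuration. Again by induction, $\Phi(\bT)=1$ unless $\bT$ is newly accepted at some gate. That event has probability at most $2^t\,2^{-t^2}(n+1)^{2t}\le2^{-t^2/2}$.
\end{proof}

\subsection{Theorems and Proofs from Section \ref{s:prog}}

\statelemma*
\begin{proof}
The rules outside the core form a tight program in which no core atom occurs, so we first analyse them by \eqref{e:tight}. The equation of each marker has the form $\I(\mu)=\min\{\gamma,1-\I(\mu)\}$, where $\gamma$ is computed from other atoms. Its only solution is $0$ if $\gamma=0$, and $\half$ otherwise.

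Consider one lock, and let $E$ be its set of true tokens. The literal $\naf e^*$ has value $1$ if $e\in E$ and $\half$ otherwise. So a gate has value $1$ if it evaluates to true on $E$, and $\half$ otherwise. By the rule for a token $e$ of register $i$, this token is false iff it clashes with a member of $E$, and it can be true only if $o_i$ is true. Hence $E$ is clash-free, and it correctly fills every register that it touches. In other words, $E$ is the set of tokens of a configuration.

Conversely, take a configuration. Make its tokens true, the tokens clashing with them false, and all other tokens undefined. With the values of gates and markers just described, all equations hold. These values are monotone in the configuration. This gives (i).

The conjunction $O$ has value $1$ if the configuration is total and $\half$ otherwise. In the first case, the equations for $u_y$ and $\bar u_y$ say only that their values add up to $1$. In the second case, both values are at most $\half$, and so both equal $\half$. This gives (ii), and (iii) follows from the remark on markers.

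The atoms $c$ and $h_{ij}$ take the least solution of their equations, given $u$. In $P_r$, substituting the equations of the $h_{ij}$ into that of $c$ gives $\I(c)=\max\{f(u),\I(c)\}$. So $\I(c)=f(u)$, which also holds in $Q_r$. If $c$ is true, so are all $h_{ij}$. This gives (iv).

Finally, every atom is a monotone function of the state, and the state is read off monotonically from the model.
\end{proof}

\domlemma*
\begin{proof}
Let $v(y)$ be the sum of $\alpha(y)$ and $\beta(y)$ modulo $2$ for $y\in S$, and let $v(y)=0$ elsewhere. Put $\lab=\lab(C,\alpha,v)$, so that $\lab(C,\alpha,\half)\sqsubseteq\lab$. By finiteness, there is a semi-stable labelling $\lab'=\lab(C',u',v')$ with $\undec(\lab')\subseteq\undec(\lab)$. It suffices to show that $(C',u',v')=(C,\beta,0)$.

A marker is never true, so an argument concluding it is $\inn$ in no complete labelling. A marker is therefore false iff none of its arguments is $\undec$. Thus every marker false in $\I_\lab$ is false in $\I_{\lab'}$.

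The markers $e^*$ give $C_y\subseteq C'_y$ for all $y$. Each $C_y$ is maximal, so $C'=C$, and hence $u'(y)=\half$ for $y\notin S$. For $y\in S$, the marker $\mu_y^{\beta(y)}$ shows that $u'(y)$ and $v'(y)$ are decided and add up to $\beta(y)$ modulo $2$.

Let $M$ be the model of $(C,\beta,0)$. By Lemma~\ref{l:states}, its undefined atoms are:
\begin{itemize}
\item the lock atoms left undefined by $C$;
\item $u_y$, $\bar u_y$, $\mu_y^0$ and $\mu_y^1$ for $y\notin S$;
\item $\mu_y^{1-\beta(y)}$ for $y\in S$.
\end{itemize}
All of these are undefined in $\I_{\lab'}$. By $L$-soundness, $\I_{\lab'}$ is $L$-stable, so it has no other undefined atoms. In particular, every $\mu_y$ is false in it. Hence $v'=0$ and $u'=\beta$.
\end{proof}

\transferlemma*
\begin{proof}
Let $s<2^r$ be the size of the representation, $k=|V|\le48r^3$ and $\varepsilon=2^{-t^2/2}=2^{-r^4/2}$. Since $\lab_\alpha$ is monotone in $\alpha$, it suffices to treat pairs $\alpha,\beta$ that are decided on the same set $S$. Choose the $T_y$ as independent copies of $\bT$.

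Fix such a pair with $f(\beta)=1$, and an argument $g$. The labelling $\lab_\alpha$ depends only on the $T_y$ with $y\in S$. Condition on any choice of these for which $g$ is decided in $\lab_\alpha$. For configurations $(C_y)_{y\notin S}$, let $\Phi$ be $1$ if $g$ is decided in $\lab(C,\beta,0)$ and $0$ otherwise, where $C_y=T_y$ for $y\in S$. We have $\lab_\alpha\sqsubseteq\lab(C,\alpha,\half)$, so Lemma~\ref{l:dom} gives $\Phi=1$ whenever all $C_y$ with $y\notin S$ are dead ends.

Fix all but one of the configurations $C_y$ with $y\notin S$. We claim that, as a function of the remaining $C_y$, the map $\Phi$ has a monotone circuit with at most $2^t$ gates. The state $(C,\beta,0)$ is the least upper bound of the states obtained by replacing $C_y$ with a subset of size at most one. By the order isomorphism, $\lab(C,\beta,0)$ is the least complete labelling above their labellings. It is therefore obtained from them as in Lemma~\ref{l:join}.

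For each stage and each argument, use one gate for ``is $\inn$'' and one for ``is $\out$''. At stage $0$, each of these is a disjunction of a constant and of $n$ tests on single registers. Each application of $\Gamma$ takes $O(s^2)$ AND and OR gates, and there are at most $s$ stages. In total there are $O(sn+s^3)\le2^{r^2}=2^t$ gates, as claimed.

Now start with independent copies of $\bD$ at all $y\notin S$, and replace them one at a time by independent copies of $\bT$. Let $\gamma_j$ be the probability that $\Phi=0$ after $j$ replacements. Then $\gamma_0=0$. Applying Theorem~\ref{t:lock} and averaging over the other configurations gives $\gamma_{j+1}\le2\gamma_j+\varepsilon$. Hence $g$ is decided in $\lab_\alpha$ but not in $\lab^\beta$ with probability at most $2^k\varepsilon$.

There are at most $5^k$ pairs $\alpha,\beta$ and at most $s$ arguments. For large $r$ we have $s\,10^k\varepsilon<1$, so some choice of $T$ has no failure.
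\end{proof}

\subsection{Theorems and Proofs from Section \ref{s:main}}

\maintheo*
\begin{proof}
We treat both items together until the last step. Suppose that there is such a representation of size $s<2^r$, and choose $T$ by Lemma~\ref{l:transfer}. The labellings $\lab_\alpha$ and $\lab^\alpha$ are monotone in $\alpha$, and $\lab_\alpha\sqsubseteq\lab^\alpha$. For $x\in\{0,1\}^V$ and an argument $g$, write $g(x)=\lab^x(g)$.

\medskip\noindent\emph{Step 1: relevant variables.}
\emph{Block} $i$ consists of the variables with first coordinate $i$. Let $V_1$ be the union of the first $3r$ blocks and $V_2$ the union of the others. Then $f=\max\{f_1,f_2\}$, where $f_1$ and $f_2$ take the outer maximum over the blocks of $V_1$ and $V_2$, respectively. If $x$ has at most $2r$ zeros in $V_1$, then some block of $V_1$ has none, and $f_1(x)=1$. The same holds for $V_2$.

For an argument $g$, let $R(g)$ consist of
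\begin{itemize}
\item the $y\in V_1$ such that flipping $y$ changes $g(x)$ for some $x$ with $f_2(x)=1$, and
\item the $y\in V_2$ such that flipping $y$ changes $g(x)$ for some $x$ with $f_1(x)=1$.
\end{itemize}
For an attacking set $\B$, put $R(\B)=\bigcup_{b\in\B}R(b)$. Call $g$ \emph{narrow} if $|R(g)|\le r$. For narrow $g$, let $g^\circ=g(x)$, where $x$ vanishes exactly on $R(g)$. We claim:
\begin{equation}\label{e:junta}
\text{if $g$ is narrow, $f(x)=1$ and $x$ vanishes on $R(g)$, then $g(x)=g^\circ$.}
\end{equation}
By symmetry, assume $f_2(x)=1$. Set the variables of $V_1\setminus R(g)$ to $1$ one at a time. This does not change the label of $g$, and afterwards $f_1=1$. We can then do the same with $V_2\setminus R(g)$, which proves \eqref{e:junta}.

\medskip\noindent\emph{Step 2: cuts.}
Choose $j_i\in[q]$ for each $i\in[6r]$, and $a_{il}\in[2]$ for each $i\in[6r]$ and $l\in[q]$. We call
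\[
Y=\{(i,j_i,l,a_{il})\mid i\in[6r],\ l\in[q]\}
\]
a \emph{cut}. If all choices are independent and uniform, then $\Pr[Z\subseteq Y]\le2^{-|Z|}$ for every $Z\subseteq V$.

For $Z\subseteq V$, write $\lab_Z$ for $\lab_\alpha$, where $\alpha$ is $0$ on $Z$ and $\half$ elsewhere. We claim:
\begin{equation}\label{e:support}
\text{if $g$ is decided in $\lab_Y$, then $R(g)\subseteq Y$, and $g(x)$ is decided whenever $f(x)=1$.}
\end{equation}
Let $f_2(x)=1$, and let $\beta$ agree with $x$ on $Y\cup V_2$ and be $\half$ elsewhere. Then $f(\beta)=1$, so $g$ is decided in $\lab^\beta$ by Lemma~\ref{l:transfer}. It keeps this label in $\lab^{x'}$ for every two-valued $x'\sqsupseteq\beta$. So $g(x)$ is decided, and flipping a variable of $V_1\setminus Y$ does not change it. The case $f_1(x)=1$ is symmetric, and \eqref{e:support} follows.

Call $Y$ \emph{good} if it contains no set $R(g)$ or $R(\B)$ with more than $r$ elements. There are at most $s$ such sets, so a random cut is good with probability at least $1-s2^{-r-1}>1/2$.

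\medskip\noindent\emph{Step 3: the first deviation.}
Say that an argument $g$ \emph{fits} $Y$ if
\begin{itemize}
\item $g$ is narrow and $g^\circ=\out$, and
\item every $\B\in\att(g)$ has a narrow member $b$ with $b^\circ=\out$ and $R(b)\subseteq Y$.
\end{itemize}
We show that some argument fits each good cut $Y$.

By \eqref{e:support}, all arguments decided in $\lab_Y$ are narrow. Call such an argument $g$ \emph{deviant} if $\lab_Y(g)\ne g^\circ$. Zeros on a cut force $f=0$, so some argument concluding $\bar c$ is $\inn$ in $\lab_Y$. That argument is $\out$ in $\lab^x$ whenever $f(x)=1$, so it is deviant.

By the order isomorphism, $\lab_Y$ is the least complete labelling above the $\lab_{\{y\}}$ with $y\in Y$. Compute it by Lemma~\ref{l:join}, and let $g$ be a deviant argument that is decided at the earliest stage.

Suppose that this is stage $0$. Then $g$ is decided in some $\lab_{\{y\}}$. Let $x$ vanish exactly on $R(g)\cup\{y\}$. We have $f(x)=1$ and $\lab_{\{y\}}\sqsubseteq\lab^x$, so $\lab_Y(g)=g(x)=g^\circ$ by \eqref{e:junta}. This is a contradiction.

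Suppose that $g$ becomes $\out$ at a later stage. Then all members $b$ of some $\B\in\att(g)$ were $\inn$ earlier, and so have $b^\circ=\inn$. As $R(\B)\subseteq Y$ and $Y$ is good, $|R(\B)|\le r$. Let $x$ vanish exactly on $R(\B)\cup R(g)$, so that $f(x)=1$. By \eqref{e:junta}, all members of $\B$ are $\inn$ in $\lab^x$. Hence $g^\circ=g(x)=\out$, again a contradiction.

So $g$ becomes $\inn$ at a later stage, and $g^\circ=\out$ by \eqref{e:support}. Every $\B\in\att(g)$ has a member that was $\out$ earlier. This member is not deviant, and \eqref{e:support} applies to it. Thus $g$ fits $Y$.

\medskip\noindent\emph{Step 4: counting.}
We show that a fixed narrow $g$ with $g^\circ=\out$ fits a random cut with probability at most $2^{-r-1}$. The probability that some argument fits is then less than $1/2$, contradicting Steps 2 and 3.

For item (ii), the framework is an $\aaf$. Let $Z$ be the union of the sets $R(b)$ over all attackers $b$ of $g$. If $g$ fits $Y$, then $Z\subseteq Y$, and every attacker $b$ is narrow with $b^\circ=\out$. Suppose that $|Z|\le r$, and let $x$ vanish exactly on $Z\cup R(g)$. By \eqref{e:junta}, $g$ and all its attackers are $\out$ in the complete labelling $\lab^x$, which is impossible. Hence $|Z|>r$, and $\Pr[Z\subseteq Y]\le2^{-r-1}$.

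For item (i), we have $q=2r$. At least $5r$ blocks are disjoint from $R(g)$. Let block $i$ be one of them. For $\varphi:[q]\to[q]$, let $x^\varphi$ be $1$ exactly on the variables $(i,j,\varphi(j),a)$ with $j\in[q]$ and $a\in[2]$. Then $f(x^\varphi)=1$, so $g(x^\varphi)=\out$ by \eqref{e:junta}. Hence some set in $\att(g)$ is entirely $\inn$ in $\lab^{x^\varphi}$.

By the pigeonhole principle, one set $\B_i\in\att(g)$ has this property for all $\varphi$ in a collection $\Lambda_i$ with $|\Lambda_i|\ge q^q/s>2^{-r}q^q$. Let $J_i$ be the set of all $j\in[q]$ for which $\varphi(j)$ takes at most $r$ values as $\varphi$ ranges over $\Lambda_i$. Then $|\Lambda_i|\le2^{-|J_i|}q^q$, and so $|J_i|<r=q/2$. None of these choices depends on a cut.

Now suppose that $g$ fits $Y$. Take a narrow $b\in\B_i$ with $b^\circ=\out$ and $R(b)\subseteq Y$. For each $\varphi\in\Lambda_i$ we have $b(x^\varphi)=\inn$. By \eqref{e:junta}, $x^\varphi$ is $1$ on some variable of $R(b)$. This variable lies in $Y$, so it has the form $(i,j_i,\varphi(j_i),a)$. Since $|R(b)|\le r$, there are at most $r$ possibilities for $\varphi(j_i)$. That is, $j_i\in J_i$.

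This must happen in each of at least $5r$ blocks. The $j_i$ are independent and uniform, so the probability is at most $2^{-5r}\le2^{-r-1}$.
\end{proof}

\collectivecor*
\begin{proof}
Let $\mathfrak S_r$ be the full representation of $Q_r$ given by Proposition~\ref{p:tight}. With $\Conc$ the identity on $\HB_{Q_r}$, the $\aaf$ $\af$ is an $L$-sound representation of $Q_r$. Apply Theorem~\ref{t:main}(ii).
\end{proof}

\loopscor*
\begin{proof}
Take the full representation of $P'$ given by Proposition~\ref{p:tight}, and restrict $\Conc$ to $\HB_{P_r}$. The result is an $L$-sound representation of $P_r$ of size at most $4\|P'\|+1$. Apply Theorem~\ref{t:main}(i).
\end{proof}

\end{document}
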